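# On the optimal adjustment of the penalty matrix in the accelerated augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex programming with linear equality constraints, the accelerated augmented Lagrangian method of He and Yuan reduces the dual residual to $\|\lambda^0-\lambda^*\|_{H^{-1}}^2/k^2$ in $k$ iterations. The best penalty matrix $H$ for this bound depends on the unknown multiplier $\lambda^*$. We determine the price of not knowing it, when cost is the number of exactly solved subproblems. Let the admissible penalties form a $d$-dimensional compact convex set of positive definite matrices, and let $D$ be a given bound on $\|\lambda^0-\lambda^*\|_{H^{-1}}$ for the best of them. We adjust the penalty so that the residual is $O((1+d/k)D^2/k^2)$, with an absolute constant. In the worst case, no deterministic method does better, and penalties fixed in advance lose a factor of order $d$. Competing with the best of $M$ given matrices, using their mixtures, costs a factor of order $\ln(e+M/k)$ once $k$ exceeds a constant multiple of $\ln^2M$. If in addition $k\le\sqrt M$, requiring nondecreasing penalties raises this factor to $\ln^2M$.

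**Keywords.** Convex programming, augmented Lagrangian method, acceleration, penalty matrix, oracle complexity.

## 1 Introduction

The speed of the augmented Lagrangian method (ALM) of Hestenes [14] and Powell [19] depends on how the penalty is distributed among the constraints. We study this choice for the problem

$$\min\{f(x)\mid Ax=b,\ x\in\mathcal X\},\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex, $A\in\mathbb R^{m\times n}$, and $\mathcal X$ is closed and convex. We assume that the Lagrange function $L(x,\lambda)=f(x)-\lambda^T(Ax-b)$ has a saddle point $(x^*,\lambda^*)$, with value $L^*$. Accuracy is measured by the dual residual

$$\Delta(\lambda)=L^*-\inf_{x\in\mathcal X}L(x,\lambda).$$

For a vector $y$ and a symmetric positive definite matrix $H$, the ALM subproblem computes

$$\begin{cases}\tilde x\in\operatorname{Argmin}\{L(x,y)+\tfrac12\|Ax-b\|_H^2\mid x\in\mathcal X\},\\ \tilde\lambda=y-H(A\tilde x-b).\end{cases}\tag{1.2}$$

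We assume that the minimum is attained. Then $\tilde x$ minimizes $L(\cdot,\tilde\lambda)$ over $\mathcal X$, so $\Delta(\tilde\lambda)=L^*-L(\tilde x,\tilde\lambda)$.

He and Yuan [12] combined (1.2) with Nesterov's extrapolation [18]; for a constant penalty, their scheme is a dual form of a proximal method of Güler [9]. Starting from $\lambda^0$ with penalty $H$, they obtain after $k$ subproblems

$$\Delta(\tilde\lambda^k)\le\frac{\|\lambda^0-\lambda^*\|_{H^{-1}}^2}{(k+1)^2}.\tag{1.3}$$

They allow the penalty matrix to increase during the run, but leave open how to adjust it. Their bound involves only the initial matrix, so it shows no gain from adjustment.

Large penalties make (1.2) harder, so we restrict $H$ to an admissible set $\mathcal H$. For example, each of $d$ groups of constraints may have its own penalty parameter, subject to a bound on the added curvature $\|A^THA\|$. The best choice in (1.3) gives the constant

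$$D_{\mathcal H}=\min_{H\in\mathcal H}\|\lambda^0-\lambda^*\|_{H^{-1}},$$

but this choice depends on $\lambda^*$. We ask how close a method can come to $D_{\mathcal H}^2/k^2$ if it learns about $f$ and $\mathcal X$ only through (1.2).

The table gives the answer, up to absolute constants. It lists the factor multiplying $D^2/k^2$ in the best worst-case residual of a deterministic method. Here $D$ is a given bound on the distance in the competitor's metric. The worst case is over problems and over families of the stated size, and only subproblems are counted.

| Competitor | Penalties used | Factor |
|---|---|---|
| Best matrix in a compact convex set of dimension $d\ge1$ | fixed in advance | $d$ |
| | adaptive | $1+d/k$ |
| Best of $M\ge2$ matrices, with mixtures allowed as penalties | fixed in advance | $M$ |
| | adaptive and nondecreasing | $\ln^2M$, if $C\ln^2M\le k\le\sqrt M$ |
| | adaptive | $\ln(e+M/k)$, if $k\ge C\ln^2M$ |

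Thus, once $k\ge d$, tuning $d$ penalty parameters during the run is as good as knowing their best values, up to a constant independent of $d$, $m$ and $n$.

Earlier work on penalty selection includes residual balancing [11], metric selection under strong convexity and smoothness [7], dynamically weighted penalties [23], and learned metric sequences [22]. Recent work on ALM also gives sharper asymptotic rates [13] and parameter-free inexact variants [21]. To our knowledge, none of these competes with the best matrix in (1.3). The closest guarantees concern gradient methods that compete with the best preconditioner [6, 15]. Those methods use smoothness, and the gradient they observe at a point does not depend on the preconditioner. In (1.2), the matrix must be chosen before the constraint violation is seen, and it changes that violation. The distinction between the best member of a list and the best mixture comes from statistical aggregation [24].

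Section 2 reduces acceleration to a separation problem. Sections 3 and 4 solve that problem for convex sets and finite lists. Section 5 proves the lower bounds, and Section 6 concludes. Throughout, $C$ and $c$ are positive absolute constants whose values may change. Replacing $f$ by $L(\cdot,\lambda^0)$, we take $\lambda^0=0$.

## 2 An accelerated ALM driven by cuts

Fix a margin $\gamma>0$. A *rule* proceeds in rounds. In each round it proposes a point $\bar z$ and a matrix $\bar H$, and then receives a vector $g\ne0$. A point $\lambda$ *survives* the round if

$$g^T(\bar z-\lambda)\ge\gamma\|g\|_{\bar H}.\tag{2.1}$$

The rule has *length at most $T$* on a set $\mathcal B$ if, whatever vectors it receives, no point of $\mathcal B$ survives all of the first $\lfloor T\rfloor+1$ rounds. It stops after these rounds, or earlier if it finds that no point of $\mathcal B$ is left.

The following procedure turns a rule into an ALM. It keeps an incumbent pair $(\hat x,\hat\lambda)$ produced by (1.2), with value $\hat L=L(\hat x,\hat\lambda)$. Its serious and null steps come from bundle methods, and its coupling of two points follows accelerated level methods [16].

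**A phase with accuracy $\varepsilon$.** Fix $\beta\in(0,1]$ and set $\theta=\min\{1,2\beta\varepsilon/\gamma^2\}$. Start the rule afresh, and repeat the following steps until it stops.

1. Let $(\bar z,\bar H)$ be the current proposal. Solve (1.2) at $y=(1-\theta)\hat\lambda+\theta\bar z$ with a penalty $H\succeq\beta\bar H$. Put $g=A\tilde x-b$. If $g=0$, terminate the whole method, since $(\tilde x,\tilde\lambda)$ is optimal.
2. If $L(\tilde x,\tilde\lambda)\ge\hat L+\theta\varepsilon/2$, make $(\tilde x,\tilde\lambda)$ the incumbent (a *serious step*). Otherwise pass $g$ to the rule (a *null step*).

Except in Theorem 4.2(b), we use $\beta=1$ and $H=\bar H$.

**Lemma 2.1.** *Suppose that the rule has length at most $T$ on a set $\mathcal B\ni\lambda^*$, and that initially $\Delta(\hat\lambda)\le4\varepsilon$. Then the phase ends with $\Delta(\hat\lambda)\le\varepsilon$, after at most*

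$$T+9+\frac{4\gamma^2}{\beta\varepsilon}\tag{2.2}$$

*subproblems.*

**Proof.** Since $\hat L\le L^*$, there are at most $8/\theta\le8+4\gamma^2/(\beta\varepsilon)$ serious steps. There are at most $T+1$ other steps, which gives (2.2).

The function $L(\tilde x,\cdot)$ is affine and $L(\tilde x,\hat\lambda)\ge\hat L$. Therefore

$$L(\tilde x,\tilde\lambda)=L(\tilde x,y)+\|g\|_H^2\ge(1-\theta)\hat L+\theta L(\tilde x,\bar z)+\beta\|g\|_{\bar H}^2.$$

At a null step, this and the arithmetic-geometric mean inequality yield

$$L(\tilde x,\bar z)<\hat L+\frac\varepsilon2-\frac\beta\theta\|g\|_{\bar H}^2\le\hat L+\varepsilon-\gamma\|g\|_{\bar H}.$$

Now $L(\tilde x,\lambda)=L(\tilde x,\bar z)+g^T(\bar z-\lambda)$, and every $\lambda\in\mathcal B$ violates (2.1) at some null step. As $\hat L$ never decreases, its final value satisfies

$$\min_{\text{null steps}}L(\tilde x,\lambda)<\hat L+\varepsilon,\qquad\forall\lambda\in\mathcal B.\tag{2.3}$$

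Taking $\lambda=\lambda^*$ and using $L(\tilde x,\lambda^*)\ge L^*$ completes the proof. $\square$

The method starts with one subproblem at $y=0$, with a penalty $H_0$. Its output satisfies

$$\Delta(\tilde\lambda)\le L(\tilde x,\lambda^*)-L(\tilde x,\tilde\lambda)=-g^T\lambda^*-\|g\|_{H_0}^2\le\tfrac14\|\lambda^*\|_{H_0^{-1}}^2.\tag{2.4}$$

Given a bound $\Delta_0$ on the right-hand side, let $J\ge0$ be the least integer with $4^J\varepsilon\ge\Delta_0$. We run phases with accuracies $4^j\varepsilon$ for $j=J-1,\dots,0$. By Lemma 2.1, the final residual is at most $\varepsilon$. We write

$$K=D/\sqrt\varepsilon,\qquad K_j=2^{-j}K.$$

By (1.3), about $K$ subproblems would suffice if the best matrix were known.

All our rules have a common form. Let $\mathcal C$ be the polyhedron of points that have survived so far; initially $\mathcal C=\mathbb R^m$. The rule stops if $\mathcal C$ is empty. Otherwise define

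$$\rho(H)=\min_{\lambda\in\mathcal C}\|\lambda\|_{H^{-1}}^2,$$

and let $z(H)$ be the minimizer, which is continuous in $H$. The rule chooses a probability distribution on the candidate matrices and proposes

$$\bar z=\mathsf E\,z(H),\qquad\bar H=\mathsf E\,H.\tag{2.5}$$

Since (2.1) is homogeneous in $g$, we normalize $\|g\|_{\bar H}=1$ when analyzing a round. A superscript $+$ denotes a quantity after the round.

**Lemma 2.2.** *Let $v(H)=\gamma+g^T(z(H)-\bar z)$. Then $\mathsf E\,v(H)=\gamma$, $\mathsf E\|g\|_H^2=1$, and*

$$\rho^+(H)-\rho(H)\ge\frac{\max\{v(H),0\}^2}{\|g\|_H^2}.\tag{2.6}$$

**Proof.** The identities follow from (2.5). For $\lambda\in\mathcal C^+\subseteq\mathcal C$, the projection inequality gives

$$\|\lambda\|_{H^{-1}}^2\ge\rho(H)+\|\lambda-z(H)\|_{H^{-1}}^2.$$

By (2.1), $g^T(z(H)-\lambda)\ge v(H)$. The Cauchy–Schwarz inequality now gives (2.6). $\square$

## 3 The complexity for a convex set of penalties

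Let $\mathcal H$ be a compact convex set of positive definite matrices whose affine hull has dimension $d\ge1$. Let $dH$ be Lebesgue measure on that hull, and put

$$\mathcal B=\{\lambda\mid\|\lambda\|_{H^{-1}}\le D\text{ for some }H\in\mathcal H\}.$$

In (2.5) we use the density

$$\frac1Z\,e^{-\rho(H)/\tau^2},\qquad Z=\int_{\mathcal H}e^{-\rho(H)/\tau^2}\,dH,\qquad\tau=\frac{\gamma}{17}.\tag{3.1}$$

By convexity, $\bar H\in\mathcal H$.

We need each cut to affect a fixed fraction of the points $z(H)$. Grünbaum's inequality [8] would give this if they were uniformly distributed on a convex body, but the map $H\mapsto z(H)$ is nonlinear. The next proof shows that, after smoothing at the scale $\tau$, each one-dimensional marginal is close enough to a log-concave one.

We use two standard facts. First, $(\lambda,H)\mapsto\|\lambda\|_{H^{-1}}^2$ is jointly convex. Second, integrating a log-concave function over some of its variables gives a log-concave function of the others (Prékopa [20]).

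**Lemma 3.1.** *Every round of the rule (3.1) with $\mathcal C^+\neq\emptyset$ satisfies $Z^+\le(1-\frac1{64})Z$.*

**Proof.** Rescaling $\lambda$, we may assume $\tau=1$ and $\gamma=17$. Put

$$X=g^Tz(H),\qquad\bar X=\mathsf EX=g^T\bar z,\qquad\sigma^2=1+\|g\|_H^2,$$

so that $\mathsf E\sigma^2=2$. The function

$$r(H,t)=\min_{\lambda\in\mathcal C}\big\{\|\lambda\|_{H^{-1}}^2+(g^T\lambda-t)^2\big\}$$

is jointly convex, being a partial minimum of a convex function. Moreover,

$$\rho(H)+\frac{(t-X)^2}{\sigma^2}\le r(H,t)\le\rho(H)+(t-X)^2.\tag{3.2}$$

For the upper bound, take $\lambda=z(H)$. For the lower bound, use the projection inequality and the identity

$$\min_u\{\|u\|_{H^{-1}}^2+(g^Tu-s)^2\}=s^2/\sigma^2.$$

By Prékopa's theorem, the function

$$Q(y)=\frac1Z\int_{\mathcal H}\int_0^\infty e^{-r(H,y+s)}\,ds\,dH$$

is log-concave on $\mathbb R$. It is finite and positive by (3.2). We estimate $Q(\bar X)$ from both sides.

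Let $Y=X+\zeta$, where $\zeta$ is independent of $H$ and has density $e^{-t^2}/\sqrt\pi$. Let $S(y)=\mathsf P(Y\ge y)$. The upper bound in (3.2) gives $Q\ge\sqrt\pi\,S$. Since $\mathsf EY=\bar X$ and $S(Y)$ is uniform on $(0,1)$, Jensen's inequality yields

$$\ln Q(\bar X)\ge\mathsf E\ln Q(Y)\ge\ln\sqrt\pi+\mathsf E\ln S(Y)=\ln\sqrt\pi-1.$$

The lower bound in (3.2) gives

$$Q(\bar X)\le\mathsf E\int_{\bar X-X}^\infty e^{-s^2/\sigma^2}\,ds.$$

Let $\mathcal E$ be the event $X>\bar X-5$. On $\mathcal E$, the integral is at most $\sqrt\pi\,\sigma$. Off $\mathcal E$, it is at most $\int_0^\infty(s/5)e^{-s^2/\sigma^2}ds=\sigma^2/10$. Hence

$$\frac{\sqrt\pi}{e}\le\sqrt\pi\,\mathsf E[\sigma\mathbf 1_{\mathcal E}]+\frac15\le\sqrt{2\pi\,\mathsf P(\mathcal E)}+\frac15.$$

As $1/e-1/(5\sqrt\pi)>1/4$, we obtain $\mathsf P(\mathcal E)\ge1/32$.

On $\mathcal E$ we have $v(H)>12$, so (2.6) gives $e^{-(\rho^+-\rho)}\le e^{-144/\sigma^2}\le\sigma^2/144$. Off $\mathcal E$ we use $\rho^+\ge\rho$. Thus

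$$\frac{Z^+}{Z}=\mathsf E\,e^{-(\rho^+-\rho)}\le1-\frac1{32}+\frac1{72}\le1-\frac1{64}.\qquad\square$$

To bound $Z$ from below, we use the shrinking argument that Blum and Kalai [2] gave for Cover's universal portfolios [5].

**Lemma 3.2.** *Let $\kappa=17D/\gamma$. The rule (3.1) has length at most $64(\kappa^2+2\kappa\sqrt d)$ on $\mathcal B$.*

**Proof.** Suppose that $\lambda$ survives $T$ rounds and that $\|\lambda\|_{H_*^{-1}}\le D$ with $H_*\in\mathcal H$. For $s\in(0,1)$, the set $sH_*+(1-s)\mathcal H$ lies in $\mathcal H$ and has relative volume $(1-s)^d$. Its members satisfy $H\succeq sH_*$, and hence $\rho(H)\le D^2/s$. Initially $Z$ is the volume of $\mathcal H$, so Lemma 3.1 gives

$$(1-s)^de^{-\kappa^2/s}\le e^{-T/64}.$$

With $s=\kappa/(\kappa+\sqrt d)$, this becomes

$$T/64\le\kappa^2+\kappa\sqrt d+d\ln(1+\kappa/\sqrt d)\le\kappa^2+2\kappa\sqrt d.\qquad\square$$

**Theorem 3.3.** *Let $\mathcal H$ be a compact convex set of positive definite matrices of dimension $d\ge1$. The following guarantees are attained deterministically, with all penalties in $\mathcal H$.*

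*(a) Given $\varepsilon>0$ and a positive $D\ge D_{\mathcal H}$, a residual at most $\varepsilon$ is reached within*

$$1+C\big(K+(dK^2)^{1/3}\big)\tag{3.3}$$

*subproblems, where $K=D/\sqrt\varepsilon$.*

*(b) Given $k\ge1$ and a positive $D\ge D_{\mathcal H}$, at most $k$ subproblems give*

$$L^*-L(\hat x,\hat\lambda)\le C\Big(1+\frac dk\Big)\frac{D^2}{k^2}.$$

*(c) Given only $\varepsilon$, the best pair found has residual at most $\varepsilon$ after $C(1+K+(dK^2)^{1/3})$ subproblems, where now $K=D_{\mathcal H}/\sqrt\varepsilon$.*

**Proof.** (a) Let $H_0$ be the centroid of $\mathcal H$. A classical property of centroids [3] states that $H_0+(H_0-H)/d\in\mathcal H$ for every $H\in\mathcal H$. Hence $H\preceq(d+1)H_0$, and by (2.4) we may take $\Delta_0=dD^2$. Every phase that is run then has $dK_j^2>1$.

In phase $j$, choose $\gamma$ so that $\kappa=\min\{K_j^{1/2},K_j^{2/3}d^{-1/6}\}$. By Lemmas 2.1 and 3.2, the phase costs at most

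$$64(\kappa^2+2\kappa\sqrt d)+9+1156\,K_j^2/\kappa^2\le C\big(K_j+(dK_j^2)^{1/3}\big).$$

Summing the two geometric series gives (3.3).

(b) Choose $\varepsilon$ so that $K=c\min\{k,k^{3/2}d^{-1/2}\}$. For small $c$, (3.3) is at most $1+k/2$, whose integer part is at most $k$. The residual is at most $D^2/K^2$.

(c) Run (a) with the guesses $D=2^l\sqrt{\varepsilon/d}$, $l=0,1,\dots$, and cut each run off at its budget (3.3). The first guess with $D\ge D_{\mathcal H}$ succeeds. The budgets grow geometrically, so their sum obeys the stated bound. $\square$

*Remark 3.4.* The method also yields a primal solution. Suppose that $D\ge2D_{\mathcal H}$ and that at least one phase is run. The set $\mathcal B$ is compact and convex. By (2.3) and the minimax theorem, some convex combination $x$ of the points $\tilde x$ from the last phase satisfies $L(x,\lambda)\le L^*+\varepsilon$ on $\mathcal B$. With $\eta=\max_{H\in\mathcal H}\|Ax-b\|_H$, this reads $f(x)+D\eta\le L^*+\varepsilon$. Also, $L(x,\lambda^*)\ge L^*$ gives $f(x)\ge L^*-D\eta/2$. Therefore, under our normalization $\lambda^0=0$,

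$$|f(x)-f(x^*)|\le\varepsilon,\qquad\max_{H\in\mathcal H}\|Ax-b\|_H\le2\varepsilon/D.$$

## 4 The complexity for a finite list of penalties

Let $P_1,\dots,P_M$ be positive definite, with $M\ge2$. A *mixture* is a nonzero matrix $\sum_iw_iP_i$ with $w_i\ge0$ and $\sum_iw_i\le1$. We allow mixtures as penalties, but compete only with the best single $P_i$. Accordingly,

$$\mathcal B=\{\lambda\mid\min_i\|\lambda\|_{P_i^{-1}}\le D\}.$$

Write $\rho_i=\rho(P_i)$ and $I=\{i\mid\rho_i\le D^2\}$. If $I$ is empty, no point of $\mathcal B$ is left and the rule stops. Assume that $\nu=D^2/\gamma^2\ge1$. We consider two distributions $(w_i)_{i\in I}$ in (2.5).

- The *uniform rule* takes $w_i=1/|I|$.
- The *two-stage rule* does the same while $|I|>\nu$. Afterwards it takes $w_i=D^2\gamma^2/(\rho_i-\mu)^2$, where $\mu<\min_I\rho_i$ makes the weights sum to one.

Weights of the second kind were introduced for bandit problems in [1].

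**Lemma 4.1.** *On $\mathcal B$, the uniform rule has length at most $18\nu\ln(2M)$, and the two-stage rule has length at most $C\nu\ln(e+M/\nu)$.*

**Proof.** Consider a round after which $I$ is still nonempty. Put $\sigma_i=\|g\|_{P_i}$, $v_i=v(P_i)$ and $\delta_i=\rho_i^+-\rho_i$. Lemma 2.2 gives

$$\sum w_iv_i=\gamma,\qquad\sum w_i\sigma_i^2=1,\qquad v_i\le\sigma_i\sqrt{\delta_i}.\tag{4.1}$$

For $i\in I$ we have $|g^Tz(P_i)|\le D\sigma_i$. Thus $|g^T\bar z|\le D$ and $v_i\le D(2+\sigma_i)$. It follows that $v_i\le(2+\sigma_i)\min\{\sqrt{\delta_i},D\}$. Since $\sum w_i(2+\sigma_i)^2\le9$, the Cauchy–Schwarz inequality yields

$$\sum w_i\min\{\delta_i,D^2\}\ge\gamma^2/9.\tag{4.2}$$

For uniform weights, let $\Phi=\sum_{i\in I}(2D^2-\rho_i)$, so that $D^2|I|\le\Phi\le2D^2|I|$. The contribution of $i$ falls by at least $\min\{\delta_i,D^2\}$, whether or not $i$ leaves $I$. By (4.2),

$$\Phi^+\le\Big(1-\frac1{18\nu}\Big)\Phi.$$

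Initially $\Phi=2MD^2$, which proves the first assertion. It also shows that the first stage of the two-stage rule lasts at most $1+18\nu\ln(1+2M/\nu)$ rounds.

For the second stage, let

$$\Psi=\max_{\mu<\min_I\rho_i}\Big\{\mu-\sum_{i\in I}\frac{D^2\gamma^2}{\rho_i-\mu}\Big\}.$$

The maximizer is the number $\mu$ used by the rule. Since $|I|\le\nu$, evaluating the expression and its derivative at $-D^2$ shows that $\Psi\ge-2D^2$ and $\mu\ge-D^2$. Clearly $\Psi\le D^2$.

Put $s_i=\rho_i-\mu\le2D^2$. Keeping $\mu$ fixed, we get

$$\Psi^+-\Psi\ge\sum w_i\frac{s_i\delta_i}{s_i+\delta_i}\ge\frac12\sum w_i\min\{s_i,\delta_i\}.$$

Each $w_is_i$ is at least $\gamma^2/2$, and (4.1) gives $\sum w_i\delta_i\ge\gamma^2$. Hence $\Psi^+-\Psi\ge\gamma^2/4$. The second stage therefore has at most $12\nu$ rounds after which $I$ is nonempty. $\square$

**Theorem 4.2.** *Let a positive $D\ge\min_i\|\lambda^*\|_{P_i^{-1}}$ and an integer $k\ge C\ln^2M$ be given. The following residuals are attained deterministically with at most $k$ subproblems whose penalties are mixtures.*

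*(a) With no further restriction, $\Delta(\hat\lambda)\le CD^2\ln(e+M/k)/k^2$.*

*(b) With penalties that are nondecreasing over the whole run, $\Delta(\hat\lambda)\le CD^2(\ln M)^2/k^2$.*

**Proof.** Take $H_0=\frac1{2M}\sum_iP_i$ and $\Delta_0=MD^2$. For $K\ge1$, the number of phases satisfies $J\le1+\log_4(MK^2)$, and so

$$J\ln M\le C(K+\ln^2M).\tag{4.3}$$

(a) Put $\Lambda_j=\ln(e+M/K_j)$. In phase $j$, use the two-stage rule with $\nu=\max\{1,K_j/\sqrt{\Lambda_j}\}$. By Lemmas 2.1 and 4.1, the phase costs at most $C(K_j\sqrt{\Lambda_j}+\ln M)$. Since $\Lambda_j\le\Lambda_0+j$, (4.3) bounds the total cost by

$$C\big(K\sqrt{\ln(e+M/K)}+\ln^2M\big).$$

Choose $K=ck/\sqrt{\ln(e+M/k)}$ with $c$ small. If the constant in the hypothesis on $k$ is large enough, then $K\ge1$ and the total is at most $k$.

(b) In phase $j$, use the uniform rule with

$$\beta=\frac{2^{-j-2}}{1+\ln M},\qquad\nu=\max\{1,2^{-j/2}K\}.$$

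Give $P_i$ the weight $\beta/|I|$, where $I$ is the most recent index set of this phase that contains $i$. As the penalty, use this weighted sum plus the last penalty used before the phase. These penalties are nondecreasing and dominate $\beta\bar H$.

The index that is $r$-th from last to leave $I$ has weight at most $\beta/r$. Phase $j$ thus adds total weight at most $\beta(1+\ln M)=2^{-j-2}$. Together with the weight $1/2$ in $H_0$, the sum never exceeds one, so every penalty is a mixture.

The phase costs at most $C(1+2^{-j/2}K)\ln M$. By (4.3), the total is at most $C(K\ln M+\ln^2M)$. Taking $K=ck/\ln M$ completes the proof. $\square$

For penalties fixed in advance, the upper bounds in the table follow from (1.3) with the matrices $H_0$ above.

## 5 Lower complexity bounds

We now consider any deterministic method that solves $k$ subproblems, with admissible penalties and arbitrary vectors $y$, and then outputs an arbitrary $\hat\lambda$. We build the problem during the run, following the resisting-oracle approach of [17].

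Let $\phi(\lambda)=\max_j(c_j+g_j^T\lambda)$ be a maximum of finitely many affine functions, one of which is zero. Consider the linear program

$$\min\big\{x''\mid x'=0,\ (x',x'')\in\operatorname{conv}\{(g_j,-c_j)\}\big\}.\tag{5.1}$$

Its dual function is $-\phi$. If $\phi(\lambda^*)=0$, then $(0,\lambda^*)$ is a saddle point and $\Delta=\phi$.

The multiplier returned by (1.2) is the *proximal point*

$$p=\operatorname{argmin}_\lambda\{\phi(\lambda)+\tfrac12\|\lambda-y\|_{H^{-1}}^2\}.$$

The primal output is $x'=H^{-1}(y-p)$ and $x''=p^Tx'-\phi(p)$. Consequently, adding an affine piece whose value at $p$ is at most $\phi(p)$ leaves the whole output unchanged.

**Lemma 5.1.** *Let $\phi$, $y$ and $H$ be given, and let $\mathcal L$ be a finite nonempty set of affine functions. There is a convex combination $\ell$ of at most two members of $\mathcal L$ such that $\phi^+=\max\{\phi,\ell\}$ and its proximal point $p$ satisfy*

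$$\ell'(p)-2\|\nabla\ell'\|_H^2\le\phi^+(p),\qquad\forall\ell'\in\mathcal L.$$

**Proof.** For $s\in[0,1]$ and affine $\ell$, let $p(s,\ell)$ be the proximal point of $(1-s)\phi+s\ell$. It is continuous in $(s,\ell)$. With $p_s=p(s,0)$, nonexpansiveness of proximal maps gives

$$\|p(s,\ell)-p_s\|_{H^{-1}}\le\|\nabla\ell\|_H.$$

Let $\mathcal L(s)$ consist of the members of $\mathcal L$ that maximize $\ell(p_s)-\frac32\|\nabla\ell\|_H^2$. This expression is concave in $\ell$, so it is at least as large at every $\ell\in\operatorname{conv}\mathcal L(s)$. For such an $\ell$ and any $\ell'\in\mathcal L$, write $p=p(s,\ell)$, $\sigma=\|\nabla\ell\|_H$ and $\sigma'=\|\nabla\ell'\|_H$. Then

$$\begin{aligned}\ell'(p)&\le\ell'(p_s)+\sigma\sigma'\le\ell(p_s)-\tfrac32\sigma^2+\tfrac32\sigma'^2+\sigma\sigma'\\&\le\ell(p)-\tfrac12\sigma^2+\tfrac32\sigma'^2+\sigma\sigma'\le\ell(p)+2\sigma'^2.\end{aligned}$$

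It remains to choose $s$ and $\ell$ so that $p(s,\ell)$ is the proximal point of $\max\{\phi,\ell\}$. Put $\omega(s,\ell)=(\ell-\phi)(p(s,\ell))$. It suffices that $\omega=0$, or that $s=0$ and $\omega\le0$, or that $s=1$ and $\omega\ge0$. In each case the minorant $(1-s)\phi+s\ell$ touches the maximum at $p(s,\ell)$.

The two sets

$$U_\pm=\{s\mid\pm\omega(s,\ell)\ge0\text{ for some }\ell\in\mathcal L(s)\}$$

are closed and cover $[0,1]$. If $0\in U_-$ or $1\in U_+$, we are done. Otherwise both are nonempty, so they share a point $s$. By continuity, $\omega(s,\cdot)$ then vanishes at a convex combination of two members of $\mathcal L(s)$. $\square$

All our lower bounds come from one construction, in which the penalties $H_1,\dots,H_k$ are diagonal. Fix $h\ge1$ and $R,W>0$, and put $\xi=R/(4hW)$. For $S\subseteq\{1,\dots,m\}$, define the polytope

$$\mathcal G(S)=\Big\{a\in[-1,h]^m\ \Big|\ \sum_ia_i=0,\ \ a_i=0\text{ for }i\notin S\Big\}.$$

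We choose sets $S_1\supseteq\dots\supseteq S_{k+1}$, where $S_{t+1}$ may depend on the first $t$ subproblems. Define

$$\ell_{t,a}(\lambda)=\xi(R+a^T\lambda)-2\xi^2\sum_{j<t}\sum_{i\in S_j}(H_j)_{ii}\big((h-1)a_i+h\big).$$

Start from $\phi_0=0$. At subproblem $t$, apply Lemma 5.1 to $\phi_{t-1}$ and the functions $\ell_{t,a}$, where $a$ ranges over the vertices of $\mathcal G(S_t)$. Call the result $\phi_t$, and answer according to it.

When the method outputs $\hat\lambda$, add one more piece $\ell_{k+1,a}$, with a vertex $a$ of $\mathcal G(S_{k+1})$ that maximizes its value at $\hat\lambda$. This gives the final function $\phi$. At most $q=2k+1$ vertices are *used* in the added pieces.

**Lemma 5.2.** *All answers are correct for $\phi$. If $a^T\lambda^*\le-R$ for every used vertex $a$, then $\phi(\lambda^*)=0$. If $\sum_{t\le k}\sum_{i\in S_t}(H_t)_{ii}\le W$, then*

$$\phi(\hat\lambda)\ge\frac{R^2}{8hW}.\tag{5.2}$$

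**Proof.** On $[-1,h]$ we have $a_i^2\le(h-1)a_i+h$. Hence, for $a\in\mathcal G(S_t)$,

$$\ell_{t+1,a}\le\ell_{t,a}-2\|\xi a\|_{H_t}^2.\tag{5.3}$$

Let $p_t$ be the $t$-th proximal point. Lemma 5.1 gives $\ell_{t+1,a}(p_t)\le\phi_t(p_t)$ at the vertices of $\mathcal G(S_t)$. The left-hand side is affine in $a$, so the inequality holds on all of $\mathcal G(S_t)$. The polytopes are nested, so by (5.3) every later piece is at most $\phi_t(p_t)$ at $p_t$. This proves the first assertion.

The second follows from $\ell_{t,a}(\lambda)\le\xi(R+a^T\lambda)$. For the third, note that $0\in\mathcal G(S_{k+1})$. Therefore

$$\phi(\hat\lambda)\ge\ell_{k+1,0}(\hat\lambda)\ge\xi R-2\xi^2hW=\frac{R^2}{8hW}.\qquad\square$$

**Theorem 5.3.** *Let $k\ge1$, $M\ge2$, $d=M-1$ and $D>0$. For each statement below, there are positive definite diagonal matrices $P_1,\dots,P_M$ whose convex hull $\mathcal H$ has dimension $d$, with the following property. Every deterministic method of the stated kind, solving $k$ subproblems with mixtures as penalties, has the stated residual on some linear program (5.1).*

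*(a) For any method, $\Delta(\hat\lambda)\ge c(1+d/k)D^2/k^2$, with $D_{\mathcal H}\le D$.*

*(b) If the penalties are fixed in advance, $\Delta(\hat\lambda)\ge cMD^2/k^2$.*

*(c) For any method, if $k\ge\ln M$, then $\Delta(\hat\lambda)\ge cD^2\ln(e+M/k)/k^2$.*

*(d) If the penalties are nondecreasing and $k\ge\ln M$, then $\Delta(\hat\lambda)\ge cD^2\ln^2(e+M/k)/k^2$.*

*In (b)–(d), the program satisfies $\min_i\|\lambda^*\|_{P_i^{-1}}\le D$.*

**Proof.** We first keep $S_t=S$ constant, with $|S|\ge2q$. Set $h=|S|-1$ and $R=r|S|/2$, where $r>0$. The vertices of $\mathcal G(S)$ are $|S|e_i-\mathbf 1_S$ for $i\in S$. Choose $F\subseteq S$ of size $q$ containing the indices of the used vertices, and put $\lambda^*=-r\mathbf 1_F$. Each used vertex satisfies $a^T\lambda^*=-r(|S|-q)\le-R$. Lemma 5.2 gives

$$\Delta(\hat\lambda)\ge\frac{r^2|S|}{32W}.\tag{5.4}$$

*Block penalties.* Divide $m=2qM$ coordinates into $M$ equal blocks. Let $P_i=\frac12(\Pi_i+I_m/M)$, where $\Pi_i$ projects onto block $i$. Take $S$ to be block $i$ and $r^2=D^2/(2q)$. Then $\|\lambda^*\|_{P_i^{-1}}\le D$.

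A mixture is a multiple of the identity on each block, and these $M$ multiples sum to at most one. We may therefore take $W=2qk$. Since $q\le3k$, (5.4) shows that every method has

$$\Delta(\hat\lambda)\ge\frac{D^2}{192k^2}.\tag{5.5}$$

If the penalties are fixed in advance, choose the block that receives the least total penalty. Then $W=2qk/M$ is allowed, which proves (b).

*Coordinate penalties.* For the rest of the proof, let $m=M$ and $P_i=\frac12(e_ie_i^T+I_m/M)$. Every mixture has trace at most one, so $W=k$ is allowed.

If $M<2q$, then $1+d/k\le7$, and (a) follows from (5.5). Otherwise take $S=\{1,\dots,M\}$ and $r^2=D^2/(2q^2)$. The matrix $H_*=q^{-1}\sum_{i\in F}P_i$ lies in $\mathcal H$, and $\|\lambda^*\|_{H_*^{-1}}^2\le2q^2r^2=D^2$. By (5.4),

$$\Delta(\hat\lambda)\ge\frac{MD^2}{576k^3}.$$

Since $M\ge k$, this proves (a).

For (c) and (d), put $\Lambda=\ln(M/k)$. If $\Lambda<12$, both follow from (5.5). Otherwise take

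$$h=12k/\Lambda\in[6,k],\qquad R=D/\sqrt2,\qquad S_1=\{1,\dots,M\}.$$

After subproblem $t$, remove from $S_t$

- every index at which a vertex just used exceeds $-1$, and
- a set $F_t$ of $\lceil|S_t|/h\rceil$ indices of $S_t$ with the largest entries $(H_t)_{ii}$.

Apply the first removal also to the last vertex, obtaining $S_{k+2}$.

A vertex of $\mathcal G(S)$ has at most one coordinate in $S$ strictly between $-1$ and $h$. Also $\sum_{i\in S}(a_i+1)=|S|$. Thus it exceeds $-1$ at no more than $|S|/h+1$ indices of $S$, and

$$|S_{t+1}|+h\ge(1-3/h)(|S_t|+h).$$

Since $(1-3/h)^{k+1}\ge e^{-12k/h}=k/M$, we obtain $|S_{k+2}|+h>k\ge h$. Hence some index $i$ remains. Every used vertex has $a_i=-1$, so $\lambda^*=Re_i$ is optimal, and $\|\lambda^*\|_{P_i^{-1}}\le D$.

With $W=k$, (5.2) gives $\Delta(\hat\lambda)\ge\Lambda D^2/(192k^2)$, which proves (c).

Finally, suppose that the penalties are nondecreasing. The sets $F_t$ are disjoint, so

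$$\sum_{t\le k}\sum_{i\in S_t}(H_t)_{ii}\le h\sum_{t\le k}\sum_{i\in F_t}(H_t)_{ii}\le h\operatorname{tr}H_k\le h.$$

With $W=h$, (5.2) gives $\Delta(\hat\lambda)\ge\Lambda^2D^2/(2304k^2)$, which proves (d). $\square$

*Remark 5.4.* For a fixed scalar penalty, the term $k^{-3}$ in (a) corresponds to the known lower bound for minimizing a Euclidean-smooth function over an $\ell_1$ ball; see [10]. Part (a) shows that it persists when the metric is chosen adaptively. A cube root of the dimension, as in (3.3), also arises in the reweighted least-squares method for maximum flow in [4].

## 6 Conclusions

For a $d$-dimensional compact convex set of positive definite penalties, the optimal worst-case dual residual of a deterministic ALM is of order $(1+d/k)D^2/k^2$. Adjusting the matrix thus removes the factor $d$ that is unavoidable for penalties fixed in advance, and order $d$ subproblems are necessary and sufficient for this. For a finite list, the price is logarithmic in its length once $k\ge C\ln^2M$. When also $k\le\sqrt M$, the monotonicity condition of [12] squares that price.

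These results count exactly solved subproblems only. The rule (3.1) also requires expectations under a log-concave density in dimension $d$, and we have not analyzed the cost of approximating them. It remains to find a cheaper rule with the same guarantee and to allow inexact subproblems.
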